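# Deciding Model-Guide Support Match for Probabilistic Programs that Sample in Different Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference for a probabilistic program requires the support of the guide to lie in that of the model. Existing analyses and type systems check sufficient conditions for the two supports to be equal. We show that equality can be decided exactly for a large class of programs, even when the model and the guide visit their random variables in unrelated orders. The class permits nested and unbounded loops, symbolic and random loop bounds, indexed names, and branching on sampled values. We require that each loop carry finitely many control states, that no run sample a name twice, and that one of the two programs satisfy a decidable separation condition on names. Our algorithm returns a formula describing precisely the sizes and parameters at which the supports agree. When each name has a fixed support and the guide can always finish, it also decides inclusion. In contrast, inclusion becomes undecidable once a single variable may be either normal or uniform.

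## 1 Introduction

In languages such as Pyro, an inference problem is given by two programs, a model and a guide. They communicate only through the names of their random variables. This leaves the author of the guide free to interchange loops, reverse them, or choose a sampling order at runtime.

Lee, Yu, Rival and Yang [2020] listed six requirements under which stochastic variational inference is justified for such a pair. The first, R1, says that the guide has density zero wherever the model does. Their analyser checks it by computing the names sampled by each program, as unions of rectangles of indices, and comparing the results. The analysis is incomplete. In particular, it cannot describe a set of names that varies with the outcome of a test on a sample.

We ask whether the comparison can be made *exactly*, for all data sizes at once, when both programs branch on their samples and sample in different orders.

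There is a good reason to expect the answer no. A program that scans a grid by rows and one that scans it by columns can jointly check a tiling. It is therefore undecidable which pairs of states they can reach on a common input. Nevertheless, we show that equality of their supports is decidable. Our procedure replaces the comparison of two programs by a family of comparisons between one program and itself, with some samples fixed in advance. It then follows the syntax of that program.

Our contributions are as follows.

- We decide equivalence of finite-memory loop programs that read a parametric array in different orders, each cell at most once, provided that one of them is *separated* (Theorem 5.4).
- We compute the exact condition on sizes and parameters under which a model and a guide have equal supports (Theorem 6.1). The programs may use unboundedly many random variables. We also give conditions under which this decides R1 (Theorem 6.3).
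- We show that three small changes to the problem each make it undecidable (Theorem 7.1).

Longer proofs are in the appendices.

## 2 Support Match and Its Difficulty by Examples

### 2.1 Interchanging loops

Consider the following model. Its guide is the same program with the two loop headers interchanged, and with arbitrary means and positive scales.

```python
def model(n, m):
  b = 0
  for i in range(n):
    p = 1
    for j in range(m):
      if sample(f"x_{i}_{j}", Normal(...)) > 0:
        sample(f"y_{i}_{j}", Normal(...))
        p = 1 - p
    b = (b + p) % 2
  if b == 1: sample("z", Normal(...))
```

If $t$ of the $x_{i,j}$ are positive, the model samples $z$ when $n+t$ is odd, and the guide does so when $m+t$ is odd. So, for $n,m\ge0$, the supports agree exactly when $n\equiv m \pmod 2$. Our algorithm computes a formula equivalent to this congruence.

### 2.2 Why the programs cannot be run together

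A Wang tile is a square with a colour on each side. The following problem is undecidable [Giammarresi and Restivo 1997]: given finitely many tiles, can some nonempty rectangle be tiled so that adjacent sides agree and the boundary is white?

Use thresholds to read each normal sample $x_{i,j}$ as a tile. Let $H$ say that horizontal neighbours agree and that the left and right boundaries are white. Let $V$ be the vertical analogue. A scan by rows computes $H$ with finite memory, and a scan by columns computes $V$.

It is thus undecidable whether $H\wedge V$ can hold, or equivalently whether $H$ implies $\neg V$. Yet our results decide whether $H$ is *equivalent* to $\neg V$.

## 3 Review of Decidable Arithmetic and Notations

We use first-order formulas over the two sorts $(\mathbb Z,+,<)$ and $(\mathbb R,+,\times,<)$, with integer and rational constants respectively. No operation connects the sorts. A set or function is *definable* if such a formula defines it. All our definability claims are effective, meaning that the formula can be computed.

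A property is *definable on* $Z$ if some formula agrees with it throughout $Z$. Auxiliary functions take default values where their hypotheses fail. Finite objects are coded by integers, and tuples are padded when their types need to agree.

We use two standard facts.

**(L1)** Every formula is effectively equivalent to a Boolean combination of integer linear inequalities, integer congruences and real polynomial inequalities. In particular, truth is decidable. This follows from the elimination theorems of Presburger [1929] and Tarski [1951]: put the scope of an innermost existential quantifier in disjunctive normal form, and split each disjunct by sort.

**(L2)** From a definable family of nonempty sets $X_z$, one can definably choose an element that depends only on the set $X_z$. Choose one coordinate at a time. For an integer, use the order $0,1,-1,2,\dots$. For a real, the candidates form a finite union of points and intervals by (L1), and the usual choice rule applies [van den Dries 1998, Ch. 6].

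The next lemma lets us summarise a loop.

**Lemma 3.1.** *Let $M$ be a finite monoid, and let $h(x,i)\in M$ be definable, with $i$ an integer. Then the product $h(x,a)\,h(x,a+1)\cdots h(x,b-1)$ is a definable function of $(x,a,b)$ for $a\le b$.*

We write $[k]=\{1,\dots,k\}$. For partial maps $\rho$ and $w$, the map $\rho\triangleright w$ equals $\rho$ on $\operatorname{dom}\rho$ and $w$ elsewhere. This operation is associative. For a function $g$ on total maps, we put $(g|\rho)(w)=g(\rho\triangleright w)$.

## 4 Language

### 4.1 Syntax

A *name* is an element of $\mathbb Z^d$, coding a base string and its indices. Sampled values lie in $\mathit{Val}$, a fixed product of copies of $\mathbb Z$ and $\mathbb R$. A tag can distinguish discrete from continuous values. Commands are given by

$$
\begin{aligned}
C ::={}& \mathsf{return}\ E \mid \mathsf{sample}\ N \mid \mathsf{fail} \mid \mathsf{if}\ B\ \{C\}\ \mathsf{else}\ \{C\}\\
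&\mid\ y\leftarrow C;\,C \mid \mathsf{loop}_k(i,q)\,\{C\}.
\end{aligned}
$$

Here $E$, $N$ and $B$ are arbitrary definable functions and predicates of the variables in scope. Variables are immutable and are never shadowed. Commands return tuples of integers and reals. The free variables $x$ of a program hold data sizes and guide parameters.

A loop first runs its body with $(i,q)=(0,1)$. Suppose that the body returns $y$, whose first coordinate $y_1$ is an integer. If $y_1\in[k]$, the body is run again with $(i+1,y_1)$. Otherwise $y$ is an *exit value*, and the loop returns it. Thus only finite information passes between iterations, but the result of a loop is unrestricted.

A loop is *bounded* if its body has the form $\mathsf{if}\ i<n\ \{C\}\ \mathsf{else}\ \{C'\}$, where the expression $n\ge0$ does not involve $(i,q)$, and $C'$ is $\mathsf{fail}$ or a $\mathsf{return}$ of an exit value. A command is *plain* if its loops are bounded and it contains no $\mathsf{fail}$.

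### 4.2 Semantics

An *array* is a map $w:\mathbb Z^d\to\mathit{Val}$. We write $\mathbf 0$ for the zero array. In the run of $C$ on $(x,w)$, a request for the name $\alpha$ returns $w(\alpha)$. The run *collides*, and stops, if it requests a name for the second time. We call $C$ *collision-free at $x$* if this happens for no $w$.

A run is *successful* if it returns a result, which we denote by $[\![C]\!](x,w)$. Its *trace* is the restriction of $w$ to the names sampled. The *support* $\operatorname{Supp}(C,x)$ is the set of traces of successful runs. We often use the following form of determinism: if an initial segment of a run reads the finite map $\tau$, then the run on every extension of $\tau$ begins with that segment.

A command describes the control of a probabilistic program. A draw from a distribution whose density is positive exactly on a definable set $\Phi$ is written

$$
\mathsf{sample}(N,\Phi)\ \equiv\ a\leftarrow\mathsf{sample}\ N;\ \mathsf{if}\ a\in\Phi\ \{\mathsf{return}\ a\}\ \mathsf{else}\ \{\mathsf{fail}\}.
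$$

The density may otherwise depend in any measurable way on all earlier samples, for instance through a neural network. Those computations and all strictly positive score factors are omitted, since they do not affect where the density vanishes. In the density semantics of Lee et al., a program then has positive density exactly on its support, and their first requirement reads

$$
\operatorname{Supp}(D,x)\subseteq\operatorname{Supp}(C,x) \tag{R1}
$$

for the model $C$ and the guide $D$.

### 4.3 Separation

We define the *footprint* $F(C,x)$, a set of names, together with the property of being *separated at $x$*.

- The footprint of $\mathsf{sample}\ N$ is $\{N(x)\}$. Those of $\mathsf{return}$ and $\mathsf{fail}$ are empty. All three are separated.
- A conditional takes its footprint and its separation from the branch selected by $x$.
- The footprint of $y\leftarrow C_1;C_2$ is the union of $F(C_1,x)$ and $\bigcup_yF(C_2,(x,y))$. The command is separated if these two sets are disjoint, $C_1$ is separated at $x$, and $C_2$ is separated at every $(x,y)$.
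- For a loop with body $C$, let $F_i=\bigcup_{q\in[k]}F(C,(x,i,q))$. Its footprint is $\bigcup_{i\ge0}F_i$. It is separated if the $F_i$ are pairwise disjoint and $C$ is separated at every $(x,i,q)$ with $i\ge0$ and $q\in[k]$.

Both programs in §2.1 are separated. So is a program that samples the length of each row and then tosses a coin to decide in which direction to scan that row. Separation therefore fixes neither the set of sampled names nor their order.

### 4.4 Monitors and witness runs

A *monitor* is a finite automaton that watches a run. It changes state just before and just after each sample. Its transitions may depend definably on the program point, the variables in scope, the value received, and extra parameters. Some states stop the run, and $\mathsf{fail}$ leads to one of them.

The usual state-passing translation turns a monitored command into a command without $\mathsf{fail}$. Each subcommand receives and returns the monitor state, loops carry pairs of states, and a stopping state makes every enclosing construct return at once. The result is the final monitor state together with the original result, or with $0$ if the run was stopped.

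This translation keeps loops bounded. It enlarges no footprint, so it preserves separation. It also preserves collision-freeness, since its runs are initial segments of the original ones.

In a *free run*, every request may return any value, and collisions are ignored. Up to its first repeated request, a free run is the run on some array. Hence the free runs of a collision-free command are its ordinary runs.

**Lemma 4.1.** *For plain $C$, the relation $\operatorname{Out}_C(x,y)$, meaning that some free run from $x$ returns $y$, is definable. When it holds, one such run can be selected whose set of name-value pairs is definable uniformly in $(x,y)$.*

In particular, the result of a plain collision-free command on a definable family of arrays is definable: replace each sample by a $\mathsf{return}$ of the corresponding entry.

**Lemma 4.2.** *Separation and collision-freeness are definable properties of $x$, and the first implies the second. A run samples only names in the footprint.*

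## 5 Equivalence of Commands

We first compare the results of plain commands, viewed as functions of the array.

### 5.1 Removing one of the commands

Let $P$ be plain and collision-free at $x$. A *sampling node* $u$ consists of a sample statement of $P$ and values for the variables in scope there. It determines the requested name $N_u$. A *halting node* consists of a final result. A sampling node $u$ and a value $a$ determine the next node $u\cdot a$, because the variables of all enclosing constructs are recorded in $u$.

**Lemma 5.1.** *The reachable nodes and their successor function are definable. There is also a definable family of finite maps $\tau_u$ such that some run reads exactly $\tau_u$ on its way to $u$, and $\tau_u$ is empty for the first node.*

The following test adapts the method of Fortune, Hopcroft and Schmidt [1978] for finite read-once schemes.

**Lemma 5.2.** *A function $g$ on arrays equals $[\![P]\!](x,\cdot)$ if and only if*

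1. *for each reachable halting node $u$ with result $y$, the function $g|\tau_u$ is the constant $y$; and*
2. *for each reachable sampling node $u$ and each $a\in\mathit{Val}$,*
$$g\,|\,\tau_u[N_u\mapsto a]\;=\;g\,|\,\tau_{u\cdot a}.$$

These conditions involve $P$ only through the definable data of Lemma 5.1. In the second condition, both sides are restrictions of the same function $g$.

### 5.2 Comparing a command with itself

A *view* of a plain command $Q$ is a definable family of triples $(\xi_z,\rho_z,\lambda_z)$. Here $\xi_z$ gives values to the free variables, $\rho_z$ is a partial array, and $\lambda_z$ relabels results. The view denotes the functions

$$
G_z(w)=\lambda_z\big([\![Q]\!](\xi_z,\ \rho_z\triangleright w)\big).
$$

Separation is used through the following observation.

**Lemma 5.3.** *Let $h,h'$ depend only on the entries of an array in a set $F$. Let all functions $t_y,t'_y$ depend only on entries outside $F$. Then $t_{h(w)}(w)=t'_{h'(w)}(w)$ for all $w$ if and only if, for all $w$, the functions $t_{h(w)}$ and $t'_{h'(w)}$ are equal.*

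*Proof.* The second condition clearly implies the first. If $t_{h(w)}$ and $t'_{h'(w)}$ differ at $w'$, the first condition fails at the array that equals $w$ on $F$ and $w'$ elsewhere. ∎

**Theorem 5.4.** *Let $Q$ be plain.*

- **(A)** *For every plain $P$ with free variables $z$ and every view $G$ of $Q$, the property $[\![P]\!](z,\cdot)=G_z$ is definable on the set where $P$ is collision-free at $z$ and $Q$ is separated at $\xi_z$.*
- **(B)** *For any two views $G^1,G^2$ of $Q$ with the same $\xi$, the property $G^1_z=G^2_z$ is definable on the set where $Q$ is separated at $\xi_z$.*

The proof alternates between the two statements. Lemma 5.2 derives (A) from (B). To prove (B), we label each intermediate result by the function that remains to be computed, and apply Lemma 5.3. The two copies of $Q$ may reach a subcommand with different variable values, and so run it in different orders. Statement (A) for that subcommand handles this situation. At no point do we compute the jointly reachable states.

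**Corollary 5.5.** *Let two deterministic finite automata read an $n\times m$ picture, one row by row and the other column by column. The set of $(n,m)$ for which they accept the same pictures is effectively Presburger-definable.*

*Proof.* Both scans are plain separated commands. Apply (A) and (L1). ∎

## 6 Deciding Support Match

### 6.1 Equality of supports

We now allow failure and unbounded loops.

**Theorem 6.1.** *From commands $C$ and $D$, one can compute a quantifier-free formula $\operatorname{Match}(x)$ with the following property. At every $x$ where one command is separated and the other is collision-free,*

$$
\operatorname{Match}(x)\iff\operatorname{Supp}(C,x)=\operatorname{Supp}(D,x).
$$

By Lemma 4.2 and (L1), we can check the hypotheses and then decide whether the supports agree at all $x$ satisfying a given definable precondition. No termination assumption is needed.

In fact, neither program has to be written in separated form.

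**Corollary 6.2.** *Let $C$ and $D$ be collision-free everywhere. Suppose that one of them has, at every $x$, the same support as some everywhere-separated command $S$. Then an exact formula for support equality can be computed without being given $S$.*

*Proof.* Enumerate commands until Lemma 4.2 and Theorem 6.1 confirm that one is such an $S$. Compare it with the other program. ∎

### 6.2 The requirement R1

Say that the pair has *fixed supports* if all its samples have the form $\mathsf{sample}(N,\Phi_N)$, where $\Phi_\alpha$ depends only on the name $\alpha$. This holds in the core language of Lee et al., where all distributions are normal.

Call $D$ *completable at $x$* if every finite initial segment of a run, with values in the sets $\Phi_\alpha$, can be continued to a successful run. Such a $D$ is collision-free.

Completability is a pointwise version of the normalisation condition that Lee et al. impose on guides. Suppose that $D$ succeeds with probability one. Suppose also that its control depends on each sample only through a countable partition into cells of positive probability, as with discrete samples or tests $v>c$ on normal samples. Then the sequence of cells of any initial segment has positive probability, so some successful run begins with it. Substituting the values of the segment into that run shows that $D$ is completable.

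**Theorem 6.3.** *Let the pair have fixed supports, and let $D$ be completable at $x$. Then R1 holds at $x$ if and only if $C$ is collision-free at $x$ and the supports are equal. Consequently, R1 is definable on the set where $D$ is completable and one of $C,D$ is separated.*

## 7 Limits of Decidability

**Theorem 7.1.** *For commands with bounded loops of nesting depth two and size parameters $n,m$, it is undecidable whether each of the following holds for all $n,m\ge1$.*

1. *R1, for separated, normalised programs without scores, in which every variable is normal except one that is drawn from either a normal or a uniform distribution.*
2. *Support equality, or R1, for programs with only normal distributions, if the language is extended so that each sampled value can be looked up once more by name.*
3. *Support equality with a separated command, if the other command may collide.*

For the programs in item 1, equality is decidable by Theorem 6.1. Checking equality in place of inclusion, as existing tools do, thus turns an undecidable problem into a decidable one on this class.

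## 8 Related Work, Conclusion and Limitation

**Related work.** The problem, the use of named samples and the requirement R1 come from Lee et al. [2020]. Trace types [Lew et al. 2020] give a type-based sufficient condition for support match. Guide types [Wang et al. 2021] handle stochastic branching and recursion by making both programs follow a common communication protocol. Pham et al. [2024] decide structural equality of such types, and Li et al. [2023] generate well-typed guides that may reorder computations. These works certify a match through types. To our knowledge, Theorem 6.1 is the first exact procedure for the supports themselves that permits both stochastic branching and reordering across loop nests of unbounded size.

The closest technical predecessor is the work of Fortune, Hopcroft and Schmidt [1978]. They decide equivalence of two finite read-once schemes in polynomial time when one has a fixed variable order, and they show that non-containment is NP-complete. Lemma 5.2 is their idea. Gurjar et al. [2017] develop a linear-algebraic counterpart. Those algorithms treat one finite instance at a time. Our additions are the definable witness runs, which treat all sizes together, and the alternating induction, which lets both programs choose their order from the data.

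Grouping states by their future behaviour goes back to Moore [1956], and Lemma 3.1 is in the tradition of Presburger acceleration [Finkel and Leroux 2002]. Harju and Karhumäki [1991] decide equivalence of deterministic multitape automata, where tapes may be interleaved but each tape has a fixed reading order. Automata that scan pictures are studied by Fernau et al. [2018]. Splitting tiling constraints into rows and columns is standard in that area.

**Conclusion.** For the programs considered here, the exact precondition for support match is computable, although the joint behaviour of the model and the guide is not. With fixed supports and a completable guide, this settles the first requirement of variational inference.

**Limitation.** We leave open the case of two collision-free programs neither of whose supports has a separated description. Our language excludes recursion and control that depends on unbounded loop-carried data, so it is incomparable with that of guide types. Like R1, our comparison is pointwise and does not ignore null sets. We give no implementation or complexity upper bound. The guards alone make the problem at least as hard as Presburger arithmetic.

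## A Proof of the Lemma in §3

**Proof of Lemma 3.1.** Apply (L1) to the formulas $h(x,i)=e$ for $e\in M$. Let $t$ be the total number of integer inequalities, and let $p$ be a common multiple of the moduli.

For fixed $x$, the real atoms do not depend on $i$, and each integer inequality changes truth value at most once as $i$ increases. Hence there are points $a=a_0\le\dots\le a_{t+1}=b$ such that $h(x,\cdot)$ is $p$-periodic on each interval $[a_j,a_{j+1})$. This periodicity is a first-order condition on the points.

Suppose that such an interval has length $p\ell+r$, with $0\le r<p$. The product over it is $g^\ell g'$, where $g$ and $g'$ are the products of $p$ and of $r$ consecutive values starting at $a_j$. For each $g\in M$, the sequence $g^\ell$ is ultimately periodic, with computable threshold and period. So the product over each interval is definable. Quantify the points existentially, subject to the periodicity condition, and multiply the $t+1$ products. ∎

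## B Proofs of Lemmas in §4

**Proof of Lemma 4.1.** We use induction on $C$.

For $\mathsf{return}\ E$, the relation is $y=E(x)$ and the selected set is empty. For $\mathsf{sample}\ N$, every $y\in\mathit{Val}$ is possible and the set is $\{(N(x),y)\}$. A conditional uses its selected branch.

For $y'\leftarrow C_1;C_2$, the relation is

$$\exists y'.\ \operatorname{Out}_{C_1}(x,y')\wedge\operatorname{Out}_{C_2}((x,y'),y).$$

Choose $y'$ by (L2), and take the union of the two selected sets.

For a loop with body $C'$, let $R_i\subseteq[k]^2$ contain $(q,q')$ when some free run of $C'$ from $(x,i,q)$ returns a tuple with first coordinate $q'$. By Lemma 3.1 for the monoid of relations on $[k]$, the composite $R_{[a,b)}=R_a\cdots R_{b-1}$ is definable. The loop can return $y$ exactly when $y$ is an exit value and there are $\ell\ge0$ and $q$ with

$$(1,q)\in R_{[0,\ell)}\quad\text{and}\quad\operatorname{Out}_{C'}((x,\ell,q),y).$$

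Choose $(\ell,q)$ by (L2). For $i<\ell$ and $p\in[k]$, let $s_i(p)$ be the least $p'$ with $(p,p')\in R_i$ and $(p',q)\in R_{[i+1,\ell)}$, or $1$ if there is none. By Lemma 3.1 for the monoid of maps on $[k]$,

$$q_i=(s_{i-1}\circ\dots\circ s_0)(1)$$

is a definable function of $(x,y,i)$. Induction on $i$ gives $(q_i,q)\in R_{[i,\ell)}$ for $i\le\ell$ and $(q_i,q_{i+1})\in R_i$ for $i<\ell$. In particular, $q_\ell=q$.

For $i<\ell$, use (L2) to choose a possible result of the body at $(x,i,q_i)$ with first coordinate $q_{i+1}$. For $i=\ell$, take $y$. The selected runs of the body concatenate to a free run of the loop, and the union of their sets is definable. ∎

**Proof of Lemma 4.2.** The clauses in §4.3 are first-order, so footprints and separation are definable. Structural induction shows that a run samples only within the footprint. It also shows that a separated command cannot collide, since its successive parts have disjoint footprints.

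For collision-freeness, make every loop fail at iteration $K$. Add a monitor with parameter $\alpha$ that stops in a special state at the second request for $\alpha$. The original command can collide exactly when, for some $K$ and $\alpha$, a free run of this plain command ends in the special state. For the "if" direction, cut the free run at its first repeated request and extend the values received to an array. Now apply Lemma 4.1. ∎

## C Proofs of Lemmas and the Theorem in §5

**Proof of Lemma 5.1.** For a sampling node $u$, use a monitor with parameter $u$ that stops on reaching $u$. Lemma 4.1 defines reachability and selects $\tau_u$. For halting nodes, apply that lemma to $P$ itself. The selected sets are maps because $P$ is collision-free. At the first node nothing has been sampled.

To define $u\cdot a=v$, use a monitor with parameters $(u,a,v)$. It records whether the run visits $u$, receives $a$ there, and next visits $v$. If $v$ is halting, it checks that there is no further sample, and we compare the result with that of $v$. Lemma 4.1 applies again. ∎

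**Proof of Lemma 5.2.** Let $f=[\![P]\!](x,\cdot)$, and let $f_v(w)$ be the result of continuing from a reachable node $v$ on the array $w$.

Suppose that some run reads $\tau$ on its way to $v$. The run on $\tau\triangleright w$ then reaches $v$. By collision-freeness, it requests no name in $\operatorname{dom}\tau$ afterwards. Hence $f|\tau=f_v$. This proves both conditions for $g=f$, because $\tau_u[N_u\mapsto a]$ and $\tau_{u\cdot a}$ both lead to $u\cdot a$.

Conversely, assume the conditions and fix $w$. Let $u_0,\dots,u_\ell$ be the nodes of the run on $w$, and put $a_j=w(N_{u_j})$ for $j<\ell$. Collision-freeness gives $N_{u_j}\notin\operatorname{dom}\tau_{u_j}$, so

$$\tau_{u_j}\triangleright w=\tau_{u_j}[N_{u_j}\mapsto a_j]\triangleright w.$$

Condition 2 yields $g(\tau_{u_j}\triangleright w)=g(\tau_{u_{j+1}}\triangleright w)$. This chain of equalities starts at $g(w)$, since $\tau_{u_0}$ is empty. By condition 1, it ends at $f(w)$. ∎

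**Proof of Theorem 5.4.** We first establish two implications for a fixed $Q$.

*(B) implies (A).* Apply Lemma 5.2 with $g=G_z$. The restriction $G_z|\tau$ is obtained by replacing $\rho_z$ with $\rho_z\triangleright\tau$. A constant function is obtained by making $\lambda_z$ constant. By Lemma 5.1, each condition of Lemma 5.2 therefore compares two views of $Q$, indexed by $(z,u,a)$, with the same $\xi_z$. Apply (B), and quantify over reachable $u$ and over $a$.

*(A) implies the following statement.*

> **(A′)** Equality of any two views of $Q$, possibly with different $\xi$, is definable wherever $Q$ is separated at both arguments.

Indeed, the first view is computed by a plain command. Substitute $\xi_z$ in $Q$, replace each $\mathsf{sample}\ N$ by

$$\mathsf{if}\ N\in\operatorname{dom}\rho_z\ \{\mathsf{return}\ \rho_z(N)\}\ \mathsf{else}\ \{\mathsf{sample}\ N\},$$

and apply $\lambda_z$ to the result. This command is collision-free by Lemma 4.2, so (A) applies.

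It remains to prove (B) by structural induction on $Q$. We may use (B) and (A′) for proper subcommands, with arbitrary views. We suppress $z$ and write the two views as $(\xi,\rho_j,\lambda_j)$ for $j=1,2$.

*Atomic commands.* For $\mathsf{return}\ E$, compare $\lambda_1(E(\xi))$ with $\lambda_2(E(\xi))$. For $\mathsf{sample}\ N$, both views are definable functions of the single entry $w(N(\xi))$, over which we quantify.

*Conditionals.* Both views select the same branch, because they share $\xi$. Apply (B) to that branch.

*Sequencing.* Let $Q$ be $y\leftarrow Q_1;Q_2$, and put

$$t_{j,y}(w)=\lambda_j\big([\![Q_2]\!]((\xi,y),\rho_j\triangleright w)\big).$$

By (A′) for $Q_2$, the equivalence relation $t_{j,y}=t_{j',y'}$ on pairs $(j,y)$ is definable. Let $\kappa_j(y)$ be the representative of the class of $(j,y)$ chosen by (L2). Two representatives are equal exactly when the corresponding functions are equal.

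The result of $Q_1$ depends only on entries in $F(Q_1,\xi)$. By separation, every $t_{j,y}$ depends only on entries outside this set. By Lemma 5.3, the given views are equal exactly when the views $(\xi,\rho_1,\kappa_1)$ and $(\xi,\rho_2,\kappa_2)$ of $Q_1$ are equal. Apply (B) to $Q_1$.

*Loops.* Let $Q$ have body $Q'$, state set $[k]$ and bound $n$. Put $S=\{1,2\}\times[k]$. For $0\le i\le n$ and $s=(j,q)\in S$, define $t_{i,s}(w)$ by starting the loop at $(i,q)$ on $\rho_j\triangleright w$ and applying $\lambda_j$ to its result. The values

$$c_{i,s}=t_{i,s}(\mathbf 0)$$

are definable by the remark after Lemma 4.1, since starting at $(i,q)$ only reindexes the loop.

A *profile* is a pair $(\sim,\Gamma)$ consisting of an equivalence relation on $S$ and a subset of $S$. There are finitely many profiles. Let $\pi_i=(\sim_i,\Gamma_i)$, where

$$s\sim_i s'\iff t_{i,s}=t_{i,s'},\qquad s\in\Gamma_i\iff t_{i,s}\text{ is constant}.$$

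Iteration $n$ exits without sampling, so $\pi_n$ is definable from the values $c_{n,s}$.

For $i<n$ and any profile $\pi=(\sim,\Gamma)$, label a result $y$ of the body in copy $j$ by

$$
\kappa^\pi_{i,j}(y)=
\begin{cases}
(0,\lambda_j(y)) & \text{if } y_1\notin[k],\\
(0,c_{i+1,(j,y_1)}) & \text{if } (j,y_1)\in\Gamma,\\
(1,\text{the $\sim$-class of }(j,y_1)) & \text{otherwise}.
\end{cases}
$$

After the result $y$, the function that remains to be computed is the constant $\lambda_j(y)$ if $y$ is an exit value, and $t_{i+1,(j,y_1)}$ otherwise. When $\pi=\pi_{i+1}$, two labels are equal exactly when these remaining functions are equal: constant functions are labelled by their values, and the others by their classes.

For $s=(j,q)$, let $U^\pi_{i,s}$ be the view $((\xi,i,q),\rho_j,\kappa^\pi_{i,j})$ of $Q'$. Define a profile $\Psi_i(\pi)$ as follows:

- it relates $s$ and $s'$ when $U^\pi_{i,s}=U^\pi_{i,s'}$;
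- its subset contains $s$ when $U^\pi_{i,s}$ is the constant $(0,c_{i,s})$.

By (A′) for $Q'$, the map $\Psi_i$ is definable uniformly in $(z,i)$.

The body at iteration $i$ depends only on entries in $F_i$. The remaining functions depend only on entries in later footprints, which are disjoint from $F_i$. Apply Lemma 5.3 to each pair $t_{i,s},t_{i,s'}$, and to each $t_{i,s}$ paired with the constant $c_{i,s}$. This gives $\pi_i=\Psi_i(\pi_{i+1})$. Therefore

$$\pi_0=(\Psi_0\circ\dots\circ\Psi_{n-1})(\pi_n),$$

which is definable by Lemma 3.1 for the monoid of maps on profiles. The two given views are equal exactly when $(1,1)\sim_0(2,1)$. ∎

## D Proofs of Theorems in §6

**Proof of Theorem 6.1.** Separation is definable, so we may split into cases according to which command is separated.

*Bounded loops.* Suppose first that all loops are bounded. Use a monitor with a name parameter $\alpha$ to obtain a plain command $C^\alpha$. It returns $0$ if $C$ fails, $1$ if $C$ succeeds without sampling $\alpha$, and $2$ if $C$ succeeds and samples $\alpha$. Define $D^\alpha$ in the same way. We claim that

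$$
\operatorname{Supp}(C,x)=\operatorname{Supp}(D,x)\iff\forall\alpha.\ [\![C^\alpha]\!](x,\cdot)=[\![D^\alpha]\!](x,\cdot).
$$

Assume the right side, and let $r$ be a trace of $C$. On $r\triangleright\mathbf 0$, the command $D$ succeeds and samples exactly $\operatorname{dom}r$. So $r$ is a trace of $D$. The reverse inclusion is symmetric.

Assume the left side. If either command succeeds on $w$ with trace $r$, then $r$ is a trace of the other. By determinism, the other also succeeds on $w$ with trace $r$. This proves the claim.

The right side is definable by Theorem 5.4(A).

*Arbitrary loops.* Call a finite map *$b$-small* if all coordinates of its names, and all integer coordinates of its values, lie in $[-b,b]$. Let $C_{b,K}$ be $C$ with extra guards that fail when a sample would violate this condition or a loop reaches iteration $K$. Its loops are bounded, and it inherits separation and collision-freeness from $C$. As $K$ grows, its support increases, and the union of these supports is the set of $b$-small traces of $C$.

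For fixed $x$ and $b$, this sequence is eventually constant. To see this, note that a $b$-small map $r$ has finitely many possible domains and integer coordinates. Fix one choice, so that $r$ is described by finitely many reals. Whether $r$ is a trace of $C_{b,K}$ is definable in $x$, $K$ and these reals, by evaluating the commands $C^\alpha_{b,K}$ on $r\triangleright\mathbf 0$.

By (L1), the resulting set of real tuples is, for each $K$, a Boolean combination of one fixed finite list of polynomial inequalities. Only finitely many such sets exist, so the increasing sequence stabilises. The same holds for $D$.

Every trace is $b$-small for some $b$. Hence the supports of $C$ and $D$ agree exactly when

$$
\forall b\ge0\ \exists K_0\ge0\ \forall K\ge K_0.\quad\operatorname{Supp}(C_{b,K},x)=\operatorname{Supp}(D_{b,K},x).
$$

The bounded case, with $b$ and $K$ as additional free variables, makes this a first-order formula. Eliminate its quantifiers by (L1). ∎

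**Proof of Theorem 6.3.** We first show that every finite map $\tau$ with $\tau(\alpha)\in\Phi_\alpha$ agrees with some trace of $D$ on their common domain.

Consider the initial segments of runs of $D$ that have values in the sets $\Phi_\alpha$ and agree with $\tau$. The empty segment is one of them. Choose one that samples as many names of $\operatorname{dom}\tau$ as possible, and complete it to a successful run. If the completion requested another name $\alpha\in\operatorname{dom}\tau$, we could cut it at the first such request and answer $\tau(\alpha)$. This would contradict maximality. So the trace of the completed run agrees with $\tau$.

Now assume R1. Let $\tau$ be the map read by a run of $C$ up to either a successful end or a collision. Its values lie in the sets $\Phi_\alpha$, because the run has not failed. Choose a trace $r$ of $D$ that agrees with $\tau$. By R1, it is also a trace of $C$.

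On an array extending both maps, the run of $C$ is therefore successful with trace $r$. By determinism, it is also the run that produced $\tau$. So that run did not collide, and $\tau=r\in\operatorname{Supp}(D,x)$. Thus $C$ is collision-free and the supports are equal. The converse is immediate.

The last assertion follows from Lemma 4.2 and Theorem 6.1, since $D$ is collision-free. ∎

## E Proof of the Theorem in §7

**Proof of Theorem 7.1.** We reduce from the tiling problem of §2.2. Each $x_{i,j}$ is standard normal and codes a tile through a partition of $\mathbb R$ into intervals of positive length.

1. The guide samples the grid by rows and computes $H$. It then draws $z$ from a normal distribution if $H$ holds, and uniformly from $[0,1]$ otherwise. The model samples by columns and computes $V$. It draws $z$ uniformly from $[0,1]$ if $V$ holds, and from a normal distribution otherwise. Both programs are separated and normalised. A trace violates R1 exactly when $H$ and $V$ hold and $z\notin[0,1]$. Such traces exist for some $n,m$ exactly when a tiling exists. They then have positive probability under the guide, so absolute continuity is undecidable as well.

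2. The guide samples the grid and stops. The model samples it by rows while computing $H$, and looks it up by columns to compute $V$. It samples one further normal variable exactly when $H\wedge V$ holds. Support equality and R1 each hold for all sizes exactly when there is no tiling.

3. Let $C$ scan the grid by rows, failing unless $H$ holds and the top and bottom boundaries are white. At cell $(i,j)$, it also samples $u_{i+1,j,c}$, where $c$ is the bottom colour of the tile. It further samples $u_{i,j,c'}$ for every colour $c'$ other than the top colour. Two vertical neighbours cause a collision exactly when their touching colours differ. Thus $C$ has the same support as $\mathsf{fail}$ for all sizes exactly when there is no tiling. ∎
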